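# Fixed Points of Mutually Inhibiting Recurrent Neural Networks – A Cube-Root Law for Any Number of Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the position and stability types of fixed points of a recurrent neural network (RNN) whose $N$ neurons excite themselves and inhibit each other. For $N=2$, Tiňo, Horne, Giles and Collingwood divided the state space into regions for attractive, saddle and repulsive points by comparing the gain of each self-loop with 1. We extend this result to every $N$. The threshold for repulsive points remains 1. The optimal threshold for attractive points exceeds 1 already for three neurons, and we determine it up to a constant factor: it lies between $c_0N^{1/3}$ and $(2N)^{1/3}$, where $c_0>0$ is an absolute constant. The upper bound follows from an inequality between the third and fourth power traces of the Jacobian. The lower bound is attained by networks without biases.

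## 1 Introduction

Fixed points of recurrent networks have received much attention [1], [3], [7], [9], [10]. When a RNN learns a finite state machine, loops of the machine are typically stored as attractive fixed points [10], so it matters where such points can lie.

Our starting point is Theorem 2 of [10]. It concerns two logistic neurons, each with self-excitation stronger than the inhibition it receives. Call $q_i=w_{ii}x_i(1-x_i)$ the loop gain of neuron $i$ in the state $x$. The theorem says that both gains are below 1 at an attractive fixed point, that both are above 1 at a repulsive one, and that a fixed point with one gain on each side of 1 is a saddle.

Here we keep the assumptions on the weights and allow any number $N$ of neurons. We show that *the largest loop gain possible at an attractive fixed point is of exact order $N^{1/3}$*, and we obtain the corresponding division of the state space.

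The closest work on networks is that of Tiňo, Horne and Giles [9]. They treat all weight patterns for two neurons, and for $N$ neurons they bound the rate at which attractive periodic points approach saturation as the weights grow. Saturation at high gain was studied earlier by Hirsch [7]. In our setting the trace of the Jacobian gives $q_i<N$, and the trace of its square gives $q_i=O(\sqrt N)$. The latter argument is familiar for nonnegative matrices, see Zhang [15] and Drnovšek [6]. Our exact thresholds for $N=2,3$ are counterparts of the sharp low-dimensional bounds in [6].

A related question in infinite dimensions, due to Huijsmans and de Pagter, asks whether a positive operator with spectrum $\{1\}$ dominates the identity. It is treated in the recent preprint [8]. Mere unboundedness of our threshold is closely tied to that question, and we claim no priority for it. Our contribution is the pair of bounds in terms of $N$ that match up to a constant factor.

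Sections 2 and 3 introduce the notation and the model. Section 4 states the results and proves the upper bounds. Section 5 constructs the matrices that give the lower bound.

## 2 Dynamical Systems and Matrices

Following [10], we classify a fixed point of a differentiable map by the eigenvalues of its Jacobian. It is *attractive* if they all lie inside the unit circle, *repulsive* if they all lie outside, and a *saddle* if there are eigenvalues of both kinds.

The spectral radius of $A$ is $\rho(A)$, and $\mathbf 1$ is the all-ones column. We use the maximum norm for columns, the sum norm for rows, and the induced norm for matrices.

Let $\mathcal M_N$ be the set of real $N\times N$ matrices with nonpositive off-diagonal entries and nonnegative row sums. A member with zero row sums is a *Laplacian*. We need three standard facts, which follow from the theorems of Gershgorin and Perron–Frobenius [2].

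- **(F1)** The eigenvalues of $A\in\mathcal M_N$ lie in the disc $|\lambda-q|\le q$, where $q=\max_iA_{ii}$.
- **(F2)** The least real part of an eigenvalue of $A\in\mathcal M_N$ is itself an eigenvalue $\lambda_{\min}(A)$, with nonnegative right and left eigenvectors. It satisfies $0\le\lambda_{\min}(A)\le\min_iA_{ii}$. If $Ay\le ty$ for a nonzero $y\ge0$, then $\lambda_{\min}(A)\le t$.
- **(F3)** If $A$ has nonpositive off-diagonal entries and all its eigenvalues have positive real parts, then $Ay>0$ for some $y>0$. Hence $\mathrm{diag}(y)^{-1}A\,\mathrm{diag}(y)\in\mathcal M_N$.

A nonzero $A\in\mathcal M_N$ has positive trace, so $\rho(A)>0$. Define

$$\kappa_N=\sup\left\{\frac{\max_iA_{ii}}{\rho(A)}\ :\ A\in\mathcal M_N,\ A\ne0\right\}.\tag{1}$$

Adding zero rows and columns to $A$ preserves the ratio, so $\kappa_N$ is nondecreasing.

## 3 Recurrent Neural Network

When one input symbol is presented repeatedly, a network with $N\ge2$ state neurons iterates the map

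$$x_i\mapsto g\Big(\sum_jw_{ij}x_j+\theta_i\Big),\qquad g(p)=\frac1{1+e^{-p}},\tag{2}$$

on $(0,1)^N$. The model of [10] has biases $\theta_i=0$. We consider weight matrices $W=(w_{ij})$ with

$$w_{ij}\le0\quad(i\ne j),\qquad w_{ii}\ge\sum_{j\ne i}|w_{ij}|.\tag{3}$$

We call the network *strict* if all these inequalities are strict and every $w_{ii}>4$. Theorem 2 of [10] concerns strict networks with $N=2$.

At a fixed point $x$ the Jacobian is $J=\mathrm{diag}\big(x_i(1-x_i)\big)W$. Under (3) it belongs to $\mathcal M_N$. Its diagonal entries are the *loop gains*

$$q_i(x)=w_{ii}\,x_i(1-x_i).$$

## 4 RNN with N State Neurons

Define the following regions of the state space:

$$R^A=\{x:\ q_i(x)<\kappa_N\text{ for all }i\},\qquad R^R=\{x:\ q_i(x)>1\text{ for all }i\},$$

$$R^S=\{x:\ q_i(x)>\kappa_N\text{ and }q_j(x)<1\text{ for some }i,j\}.$$

**Theorem 1:** *Let $N\ge2$. The following holds for networks (2) satisfying (3).*

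- *(i) Attractive fixed points lie in $R^A$, repulsive ones lie in $R^R$, and every fixed point in $R^S$ is a saddle. If $\lambda_{\min}(W)\le4$, no fixed point is repulsive.*
- *(ii) We have $\kappa_2=1$ and $\kappa_3=4/3$. There is an absolute constant $c_0>0$ such that, for all $N$,*
$$c_0N^{1/3}\le\kappa_N\le(2N)^{1/3}.$$
- *(iii) The threshold $\kappa_N$ is optimal: for every $\kappa<\kappa_N$, some strict network has an attractive fixed point with $q_1>\kappa$. The biases can be taken to be zero if $\kappa<c_0N^{1/3}$, or if $N\ge3$ and $\kappa<4/3$.*

For strict networks with $N=2$ the regions are exactly those of [10]. The condition $\lambda_{\min}(W)\le4$ then reads $(w_{11}-4)(w_{22}-4)\le w_{12}w_{21}$, which is implied by the condition excluding repellors in [10]. Thus Theorem 1 contains the two-neuron theorem.

The substance of the theorem lies in the two bounds in (ii). They come from the following lemmas, the second of which is proved in section 5.

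**Lemma 1:** *Let $A\in\mathcal M_N$ have diagonal entries $q_1,\dots,q_N$, and put $q=\max_iq_i$. Then*

$$\sum_iq_i^4\le2\rho(A)^2\,q\sum_iq_i.\tag{4}$$

**Lemma 2:** *There is $c_0>0$ such that for every $N\ge2$ some $N\times N$ Laplacian $L$ has $\rho(L)=1$ and $L_{11}\ge c_0N^{1/3}$.*

*Proof of Lemma 1:* By homogeneity assume $q=1$. Write $A=Q-B$ with $Q=\mathrm{diag}(q_i)$ and $B=QP$. Here $P=(p_{ij})$ is nonnegative, has zero diagonal, and has row sums at most 1. Expanding the traces gives

$$\begin{aligned}4\operatorname{tr}A^3-\operatorname{tr}A^4={}&\sum_i(4q_i^3-q_i^4)-4\operatorname{tr}B^3+4\operatorname{tr}QB^3-\operatorname{tr}B^4\\&+\big[12\operatorname{tr}QB^2-4\operatorname{tr}Q^2B^2-2\operatorname{tr}(QB)^2\big].\end{aligned}$$

The bracket is nonnegative because $0\le q_i\le1$.

Put $t_i=(P^3)_{ii}\in[0,1]$. Since $p_{ii}=0$, we have $(P^4)_{ii}=\sum_{j\ne i}(P^3)_{ij}p_{ji}\le1-t_i$. The inequality between arithmetic and geometric means, applied to each closed walk of length four, yields

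$$\operatorname{tr}B^4\le\sum_iq_i^4(P^4)_{ii}\le\sum_iq_i^4(1-t_i).$$

Symmetrizing over closed walks of length three, we obtain

$$4\operatorname{tr}A^3-\operatorname{tr}A^4-2\sum_iq_i^4\ \ge\ 4\sum_i(q_i^3-q_i^4)(1-t_i)+\frac13\sum_{i,j,k}p_{ij}p_{jk}p_{ki}\,\psi(q_i,q_j,q_k),\tag{5}$$

where

$$\psi(x,y,z)=4(x^3+y^3+z^3-3xyz)-3(x^4+y^4+z^4)+4xyz(x+y+z).$$

We claim that $\psi\ge0$ on $[0,1]^3$. Its first term is nonnegative, so multiplying that term by $\max(x,y,z)$ does not increase $\psi$. The resulting expression is homogeneous, and it suffices to treat $x=1\ge y,z$. With $t=\sqrt{yz}$,

$$\psi(1,y,z)\ge1+y^3+z^3-8yz+4yz(y+z)\ge1-8t^2+10t^3.$$

On $t\ge0$ the last polynomial is smallest at $t=8/15$, where it is positive. Hence the left side of (5) is nonnegative.

By (F1), an eigenvalue $\lambda=re^{i\varphi}$ of $A$ satisfies $r\le2\cos\varphi$. Therefore

$$\operatorname{Re}(4\lambda^3-\lambda^4)=4r^3\cos\varphi-r^4-8r^3\cos\varphi\,\sin^2\varphi\,(2-r\cos\varphi)\le4\rho(A)^2\operatorname{Re}\lambda.$$

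Summing over the eigenvalues gives $2\sum q_i^4\le4\rho(A)^2\sum q_i$. □

*Proof of Theorem 1:* (i) By (1) and (F2),

$$\max_iq_i\le\kappa_N\rho(J),\qquad0\le\lambda_{\min}(J)\le\min_iq_i.$$

These inequalities give the three statements about the regions. Let $y\ge0$ be an eigenvector of $W$ for $\lambda_{\min}(W)$. Since $x_i(1-x_i)\le1/4$, we have $Jy\le\frac14\lambda_{\min}(W)y$. So $\lambda_{\min}(W)\le4$ implies $\lambda_{\min}(J)\le1$, and the fixed point is not repulsive.

(ii) Lemma 2 gives the lower bound. Lemma 1 and $\sum q_i\le N\rho(A)$ give $q^3\le2N\rho(A)^3$, which is the upper bound.

For small $N$ we use two traces, as in [6], [13]. Let $\rho(A)=1$, and let $y\in[0,1]^N$ list the real parts of the eigenvalues, with mean $\bar y$. Then $\sum q_i=\sum y_i$ and $\sum q_i^2\le\operatorname{tr}A^2\le\sum y_i^2$. The Cauchy–Schwarz inequality gives

$$q\le\bar y+\Big(\frac{N-1}N\sum_i(y_i-\bar y)^2\Big)^{1/2}.$$

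The right side is convex in $y$, so it is largest at a vertex of the cube. Thus

$$\kappa_N\le\max_{k=0,\dots,N}\frac{k+\sqrt{(N-1)k(N-k)}}N.$$

This equals $1$ for $N=2$ and $4/3$ for $N=3$. Equality is attained by the Laplacians

$$\begin{pmatrix}1&-1\\0&0\end{pmatrix},\qquad\begin{pmatrix}4&-4&0\\0&1&-1\\-1&0&1\end{pmatrix},\tag{6}$$

whose eigenvalues are $0,1$ and $0,3,3$ respectively.

(iii) After scaling and relabelling, choose $A\in\mathcal M_N$ with $\rho(A)<1$ and $A_{11}>\kappa$. For large $p$, put $\bar x=g(p)$ and $\sigma=p(1-\bar x)$, and define

$$J=A+\sigma\Big(2I-\frac1N\mathbf 1\mathbf 1^T\Big),\qquad W=\frac J{\bar x(1-\bar x)},\qquad\theta=p\mathbf 1-\bar xW\mathbf 1.$$

Then $\bar x\mathbf 1$ is a fixed point with Jacobian $J$. The off-diagonal weights are negative and the row sums of $W$ are at least $p/\bar x>4$, so the network is strict. Since $\sigma\to0$ as $p\to\infty$, for large $p$ the point is attractive and $q_1>\kappa$.

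If $A$ is a Laplacian, then $\theta=0$. Lemma 2 and (6) supply Laplacians in the two stated cases. □

The theorem translates into an explicit distance from saturation.

**Corollary 1:** *Assume (3) and $w_{ii}>4(2N)^{1/3}$. Every attractive fixed point satisfies*

$$\Big|x_i-\frac12\Big|>\frac12\sqrt{1-\frac{4(2N)^{1/3}}{w_{ii}}}.$$

The dominance of self-excitation can be dropped at the cost of a factor of two.

**Corollary 2:** *Assume only that $w_{ij}\le0$ for $i\ne j$. At every attractive fixed point, $q_i<2\kappa_N-1$ for all $i$.*

*Proof:* By (F3), $J+I$ is diagonally similar to a member of $\mathcal M_N$. Hence $q_i+1\le\kappa_N\rho(J+I)<2\kappa_N$. □

## 5 Attractive Points with Large Loop Gain

We prove Lemma 2 by adding neurons in stages. Each stage shrinks the spectrum without decreasing the first diagonal entry. The added neurons form one long chain and many groups of three, and a very weak feedback then moves the eigenvalues.

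The construction uses several classical ideas:

- three-state Laplacians realize every eigenvalue in the sector $|\arg\lambda|\le\pi/6$ [5];
- long Jordan chains amplify small perturbations [11];
- feedback can prescribe a characteristic polynomial [14];
- discretized contour integrals can be exponentially accurate [12];
- a rank-one correction along an eigenvector moves a single eigenvalue [4].

The number of stages is unbounded. To reach $c_0N^{1/3}$, we therefore need their relative losses to be summable. Property (b) below makes this possible.

For an integer $D>1$, put $\varepsilon=D^{-1/12}$ and

$$\Omega_D=\{\lambda:\ |\arg\lambda|<\pi/6,\ \operatorname{Re}\lambda^3\ge1/4,\ |\lambda|^3\le1/\varepsilon\}.$$

This is a closed Jordan region with 1 in its interior. A Laplacian $L$ is *$D$-admissible* if it has the following two properties.

- **(a)** The eigenvalue 0 is simple, and the eigenvalue 1 has algebraic multiplicity $d$ with $1\le d\le D$. The remaining eigenvalues $\xi_1,\dots,\xi_l$, where $0\le l\le D$, are simple and lie in $[\varepsilon,4\varepsilon]$. They are at least $\varepsilon/D$ apart, and their spectral projectors have norm at most 4.
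- **(b)** The generalized eigenspace $V$ of 1 contains a real vector $f$, with $\|f\|\le2$, such that the following holds. For every $S(\lambda)=\sum_{j=1}^ds_j(\lambda-1)^{-j}$ with real $s_j$, there is a real row $c$ that annihilates the eigenvectors of $0,\xi_1,\dots,\xi_l$ and satisfies
$$c(\lambda I-L)^{-1}f=S(\lambda),\qquad\|c\|\le e^{\sqrt D}\max_{\partial\Omega_D}|S|.$$

**Lemma 3:** *There are absolute constants $D_0$ and $C$ with the following property. Let $D\ge D_0$ and $n$ be integers with $D^{3/2}\le n\le2D^{3/2}$. If $L$ is $D$-admissible, there is an $n$-admissible Laplacian $L'$ with*

$$\frac{L'_{11}}{n^{1/3}}\ge\big(1-CD^{-1/24}\big)\frac{L_{11}}{D^{1/3}}.$$

*Proof:* Throughout, $\varepsilon=D^{-1/12}$ is sufficiently small, and the constants in $O(\cdot)$ and $\asymp$ are absolute. A quantity is *negligible* if it is $O(\varepsilon^k)$ for every fixed $k$, uniformly in $L$ and $n$.

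**Step 1: Coordinates.** Set

$$\varepsilon'=n^{-1/12}\asymp\varepsilon^{3/2},\qquad v_*=(1-2\sqrt\varepsilon)\frac nD\asymp\varepsilon^{-6},\qquad h=\Big(\frac{1+\varepsilon^7v_*}{v_*+\varepsilon^3}\Big)^{1/3}\asymp\varepsilon^2,$$

$$s=3\varepsilon'h\asymp\varepsilon^{7/2},\qquad a=s+\frac{2^{-1/3}}\varepsilon,\qquad m=\lceil\varepsilon^{-5}\rceil,\qquad\tau=\frac{\varepsilon^4}{v_*}.$$

On the sector $\Sigma=\{|\arg(\lambda-s)|<\pi/6\}$ we use the coordinates

$$u=(\lambda-s)^3,\qquad v=\frac{1-\varepsilon^3u}{u-\varepsilon^7},\qquad b=\frac{v-v_*}{v+v_*}.$$

Then $u=(1+\varepsilon^7v)/(v+\varepsilon^3)$, and $b$ vanishes at $\lambda_*=s+h$.

The circle $|b|=e^\tau$ meets the real $v$-axis at $-v_*\tanh(\tau/2)\asymp-\varepsilon^4$ and at $-v_*\coth(\tau/2)\asymp-\varepsilon^{-16}$. The value $v=-\varepsilon^3$, which corresponds to $u=\infty$, lies between these points. So $|b|\le e^\tau$ describes a disc in the $u$-plane whose diameter has endpoints $(1+o(1))\varepsilon^7$ and $(1+o(1))\varepsilon^{-3}$.

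Let $U\subset\Sigma$ be the preimage of this disc. Let $\Gamma_-,\Gamma,\Gamma_+$ be the Jordan curves in $U$ on which $|b|=e^{-\tau},1,e^\tau$ respectively. We have $b=k_0(u-h^3)/(u+k_1)$ with $k_0=-1+o(1)$ and $0<k_1\asymp\varepsilon^6$. Hence

$$\varepsilon^{O(1)}\le|db/d\lambda|\le\varepsilon^{-O(1)}\quad\text{on }U.\tag{7}$$

On $U$ we also have $|\lambda-s|\le\sqrt3(a-s)$. Together with $|\arg(\lambda-s)|<\pi/6$, this gives

$$|\lambda-a|\le a-s\quad\text{on }U.\tag{8}$$

Let $\Gamma_1$ be the boundary of

$$\{\lambda:\ |\arg\lambda|<\pi/6,\ \operatorname{Re}\lambda^3\ge1/3,\ |\lambda|^3\le1/(2\varepsilon)\}.$$

It lies in $\Sigma\cap\Omega_D$ and surrounds 1. Its length is at most $\varepsilon^{-O(1)}$, and its distance from $\partial\Omega_D$ is at least $\varepsilon^{O(1)}$. On and inside $\Gamma_1$,

$$v=\lambda^{-3}+O(\varepsilon^3),\qquad\operatorname{Re}v\ge\varepsilon^2,\qquad\varepsilon\le|v|\le4.\tag{9}$$

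On $\Gamma_1$ itself $|\lambda^{-3}-1|\ge1-2\varepsilon$, since there either $\operatorname{Re}\lambda^3<1/2$ or $|\lambda^{-3}|=2\varepsilon$.

**Step 2: A quotient of Blaschke products.** Put

$$P(\lambda)=(\lambda-1)^d(\lambda-a)^m\prod_j(\lambda-\xi_j).$$

Let $\mathcal Y$ be the list of values of $v$ at the roots of $P$, with multiplicity. These values are

$$v(1)=1+O(\varepsilon^3),\qquad v(a)\in[\varepsilon^3,2\varepsilon^3],\qquad v(\xi_j)\asymp\varepsilon^{-3}.$$

They all lie in $[\varepsilon^3,v_*)$, and

$$\sum_{y\in\mathcal Y}\frac1y\le(1+O(\varepsilon))D.\tag{10}$$

For $y>0$, write $B_y=(v-y)/(v+y)$ and $G_y=-\log|B_y|$. Write $G_*=G_{v_*}=-\log|b|$. For $\operatorname{Re}v>0$, the inequalities $1-1/t\le\log t\le t-1$ give

$$\frac{2y\operatorname{Re}v}{|v+y|^2}\le G_y\le\frac{2y\operatorname{Re}v}{|v-y|^2}.\tag{11}$$

In particular, $G_*\ge2\tau$ at the roots of $P$, and also on and inside $\Gamma_1$. All these points therefore lie inside $\Gamma_-$.

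We claim that on $\Gamma_1$, and wherever $0<G_*\le\tau$,

$$\frac{G_y}{G_*}\le\frac y{v_*}\,\frac{|v+v_*|^2}{|v-y|^2}\le(1+O(\varepsilon))\frac{v_*}y\qquad(y\in\mathcal Y).\tag{12}$$

The first inequality follows from (11). On $\Gamma_1$ we have $|v+v_*|\le(1+O(\varepsilon))v_*$. By (9) and the sentence after it, we also have $|v-y|\ge(1-O(\varepsilon))y$ for each of the three kinds of $y$. This proves (12) on $\Gamma_1$.

If $0<G_*\le\tau$, then (11) gives $\operatorname{Re}v\le\varepsilon^4(1+|v|^2/v_*^2)$. Consequently $|v\pm y|^2=(1+O(\varepsilon))(|v|^2+y^2)$ for every $y\in[\varepsilon^3,v_*]$. Now (12) follows from $(|v|^2+v_*^2)/(|v|^2+y^2)\le v_*^2/y^2$.

Define

$$\Theta=\frac{b^n}{\prod_{y\in\mathcal Y}B_y},\qquad\eta=\exp(-\varepsilon^{-7}).$$

In $U$, the only zero of $\Theta$ is $\lambda_*$, of order $n$, and its poles are the roots of $P$. By (10), (12) and the choice of $v_*$,

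$$|\Theta|\le|b|^{n\sqrt\varepsilon}\quad\text{on }\Gamma_1\text{ and for }e^{-\tau}\le|b|\le1.\tag{13}$$

We have $n\tau\ge\varepsilon^{-8}$, and the substitution $v\mapsto-v$ inverts both $b$ and $\Theta$. Thus

$$|\Theta|\le\eta\ \text{ on }\Gamma_-\cup\Gamma_1,\qquad|\Theta|\ge1/\eta\ \text{ on }\Gamma_+.\tag{14}$$

Between $\Gamma_-$ and $\Gamma_+$, we have $|\Theta|=1$ exactly on $\Gamma$. Differentiating (13) radially there gives $|d\Theta/db|\ge n\sqrt\varepsilon\ge1$.

By (14), the winding numbers of $1+\Theta$ along $\Gamma_+$ and $\Gamma_-$ are $n-\deg P$ and $0$. So $1+\Theta$ has exactly $n-\deg P$ zeros between these curves. They are simple, lie on $\Gamma$, and are symmetric under conjugation. Call them *nodes*, and let $M$ be the monic polynomial with these roots.

**Step 3: A partial fraction expansion with small coefficients.** Let

$$E(\lambda)=\frac{(\lambda-\lambda_*)^n}{M(\lambda)P(\lambda)}.$$

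With principal logarithms and positively oriented curves, define

$$\Phi(\lambda)=\frac1{2\pi i}\oint_{\Gamma_+}\frac{\log(1+1/\Theta(\zeta))}{\zeta-\lambda}\,d\zeta-\frac1{2\pi i}\oint_{\Gamma_-}\frac{\log(1+\Theta(\zeta))}{\zeta-\lambda}\,d\zeta.$$

Then

$$E=\begin{cases}e^\Phi&\text{outside }\Gamma_+,\\ e^\Phi\,\Theta/(1+\Theta)&\text{between }\Gamma_-\text{ and }\Gamma_+,\\ e^\Phi\,\Theta&\text{inside }\Gamma_-.\end{cases}\tag{15}$$

Indeed, by the jump formula for Cauchy integrals, the three expressions continue one another across $\Gamma_\pm$. They define a meromorphic function on the sphere with the same zeros and poles as $E$, and with the same value 1 at infinity.

Put $z=(\lambda-a)/a$. By (7), the curves $\Gamma_\pm$ have length at most $\varepsilon^{-O(1)}$. By (7) and (8), they are at distance at least $\varepsilon^{O(1)}$ from $\Gamma$, from $\Gamma_1$, from the $\xi_j$, and from the circle $|z|=2$. On these four sets, therefore, $|\Phi|\le\eta\,\varepsilon^{-O(1)}$.

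The real rational function $F=z^mE$ has an expansion

$$F=z^m+\sum_{k=0}^{m-1}\alpha_kz^k+\sum_\nu\frac{\beta_\nu}{\lambda-\nu}+S(\lambda).\tag{16}$$

Here $\nu$ runs over the nodes and the $\xi_j$, and $S$ is the principal part at 1. We estimate the terms in turn.

- Cauchy's estimate for $z^m(E-1)$ on $|z|=2$ gives $|\alpha_k|\le2^m\eta\,\varepsilon^{-O(1)}$. This is negligible.
- At a node, (7), (8) and (15) give $|\beta_\nu|\le(1-s/a)^m\varepsilon^{-O(1)}$. This is negligible because $ms/a\asymp\varepsilon^{-1/2}$.
- At $\xi_j$, (11) gives $nG_*\ge Dv(\xi_j)/2\asymp D\varepsilon^{-3}$. The residue of $\Theta$ there is $b^n$ times at most $3D$ factors. Each factor has modulus at most $\varepsilon^{-O(1)}$, by the separation in (a). So $\beta_{\xi_j}$ is negligible.
- The only pole of $F$ inside $\Gamma_1$ is 1. Hence $S(\lambda)=\frac1{2\pi i}\oint_{\Gamma_1}F(\zeta)(\lambda-\zeta)^{-1}d\zeta$ outside $\Gamma_1$. Since $|F|\le2\eta$ on $\Gamma_1$, we get $\max_{\partial\Omega_D}|S|\le\eta\,\varepsilon^{-O(1)}$.

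Let $c$ be the row that (b) provides for $S$. Since $\sqrt D=\varepsilon^{-6}$, its norm is negligible.

**Step 4: Adding neurons.** Let $Z$ be block diagonal, with the following blocks.

- One $m\times m$ block has $a$ on the diagonal, $-a$ on the subdiagonal, and zeros elsewhere. Its coordinate vectors, taken with alternating signs, form a chain $f_0,\dots,f_{m-1}$ with $(Z-aI)f_k=af_{k+1}$, where $f_m=0$.
- Each real node $\mu$ contributes the $1\times1$ block $(\mu)$.
- The $j$-th pair $\mu,\bar\mu$ of nonreal nodes contributes a $3\times3$ block. Put $\chi_j=s-2j\varepsilon'h/n$, which lies in $[2\varepsilon'h,s]$. Since $|\arg(\mu-\chi_j)|<\pi/6$, we can write $\mu-\chi_j=t_1(1-\omega)+t_2(1-\bar\omega)$ with $t_1,t_2\ge0$ and $\omega=e^{2\pi i/3}$. The block is $\chi_jI+t_1(I-\Pi)+t_2(I-\Pi^2)$, where $\Pi$ is the cyclic permutation matrix. Its eigenvalues are $\chi_j,\mu,\bar\mu$, and its eigenvectors are the Fourier vectors.

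All blocks have nonpositive off-diagonal entries and nonnegative row sums. Let $\pi\ge0$ be the row with $\pi L=0$ and $\pi\mathbf 1=1$. Then

$$L_0=\begin{pmatrix}L&0\\-(Z\mathbf 1)\pi&Z\end{pmatrix}$$

is a Laplacian of order $N'=1+n+l'$, where $l'\le n/2$ is the number of $3\times3$ blocks.

Pad vectors and the row $c$ with zeros. The row $\pi$ annihilates $V$ and the eigenvectors of the $\xi_j$. So $\mathbb C^{N'}$ is the direct sum of the following $L_0$-invariant subspaces: the line of $\mathbf 1$, the space $V$, the span of the chain, the lines of eigenvectors $e_\nu$ for the $\nu$ in (16), and the eigenlines of the $\chi_j$.

Normalize the eigenvectors to norm 1, with $e_{\bar\nu}=\bar e_\nu$. Denote coordinate functionals of this decomposition by a star. Those of the $\xi_j$ have norm at most 4, by (a). Those belonging to $Z$ have the form $y\mapsto\phi\big(y_{\rm new}-(\pi y_{\rm old})\mathbf 1\big)$ with $\|\phi\|=1$, so their norm is at most 2. The row $c$ vanishes on every summand except $V$.

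Define $T=L_0+K$, where

$$K=a\Big(\varepsilon^{50}\Big(f+\sum_\nu e_\nu\Big)-\sum_k\alpha_kf_k\Big)f_{m-1}^*-\varepsilon^{-50}f_0\Big(c+\sum_\nu\beta_\nu e_\nu^*\Big).$$

The matrix $K$ is real and $K\mathbf 1=0$. Since $a=O(\varepsilon^{-1})$ and $n=O(\varepsilon^{-18})$, Step 3 gives $\|K\|=O(\varepsilon^{31})$.

Let $Y$ be the span of $V$, the chain and the $e_\nu$. It is $T$-invariant, and $K$ vanishes on the other summands. We compute $\det(\lambda I-T|_Y)$ by taking the Schur complement onto the chain. In the basis $f_k$, that complement is $a$ times a matrix with $z$ on the diagonal and $-1$ on the subdiagonal, to whose last column is added

$$\Big(\alpha_0+S+\sum_\nu\frac{\beta_\nu}{\lambda-\nu},\ \alpha_1,\dots,\alpha_{m-1}\Big)^T.$$

By (16), this companion form has determinant $a^mF$. Thus

$$\det(\lambda I-T|_Y)=(\lambda-1)^d\prod_\nu(\lambda-\nu)\cdot a^mF=MPE=(\lambda-\lambda_*)^n.\tag{17}$$

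The remaining eigenvalues of $T$ are $0$ and the $\chi_j$.

We also need the resolvent. Define polynomials in $z$ by $p_{m-1}=1$ and $p_{k-1}=zp_k+\alpha_k$, and let

$$X(\lambda)=\sum_{k=0}^{m-1}p_k(z)f_k+a\varepsilon^{50}\Big((\lambda I-L)^{-1}f+\sum_\nu\frac{e_\nu}{\lambda-\nu}\Big).$$

Substitution gives $(\lambda I-T)X=aFf_0$, that is,

$$(\lambda I-T)^{-1}f_0=\frac{X(\lambda)}{aF(\lambda)}.\tag{18}$$

**Step 5: Restoring the signs.** Put

$$\delta=N'\|K\|=O(\varepsilon^{13}),\qquad r=\lambda_*+\delta,\qquad L'=\frac1r\Big(T+\delta I-\frac\delta{N'}\mathbf 1\mathbf 1^T\Big).$$

Every entry of $K$ has modulus at most $\delta/N'$. Hence $L'$ is a Laplacian and $L'_{11}\ge L_{11}/r$. Moreover,

$$r=(1+O(\varepsilon))h=(1+O(\sqrt\varepsilon))(D/n)^{1/3}.$$

This proves the inequality of the lemma. It remains to show that $L'$ is $n$-admissible.

Modulo the line of $\mathbf 1$, the matrix $L'$ acts as $(T+\delta I)/r$. By (17), its eigenvalues are 0 (simple), 1 (with multiplicity $n$), and the numbers $(\chi_j+\delta)/r$. The latter lie in $[\varepsilon',4\varepsilon']$ and are at least $\varepsilon'/n$ apart.

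Let $\pi'\ge0$ satisfy $\pi'L'=0$ and $\pi'\mathbf 1=1$. The map $y\mapsto y-(\pi'y)\mathbf 1$ intertwines $(T+\delta I)/r$ with $L'$. It at most doubles norms, and it preserves the values of all rows that annihilate $\mathbf 1$. The spectral projectors of the $(\chi_j+\delta)/r$ therefore have norm at most 4, which proves (a).

For (b), take $f'=f_0-(\pi'f_0)\mathbf 1$. The substitution $\zeta=(\lambda+\delta)/r$ identifies $\Omega_n$ with the region $\Omega'=r\Omega_n-\delta$. On $\Omega'$ we have $|\lambda|=O(\varepsilon^{3/2})$, so the $\xi_j$, the curve $\Gamma_1$ and the circle $|z|=2$ lie outside it.

The nodes lie outside $\Omega'$ as well. Indeed, on $\Omega'$ we have $u=r^3\big(\zeta^3+O(\varepsilon'^{1/3})\big)$. Thus $\operatorname{Re}u\ge r^3/5\asymp\varepsilon^6$ and $|u|=O(\varepsilon^{9/2})$. It follows that

$$|u-\varepsilon^7|^2\operatorname{Re}v=(1+\varepsilon^{10})\operatorname{Re}u-\varepsilon^7-\varepsilon^3|u|^2>0,$$

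so $\Omega'$ does not meet $\Gamma$.

Now let $\tilde S(\zeta)=\sum_{j=1}^n\tilde s_j(\zeta-1)^{-j}$ have real coefficients. Put

$$S_1(\lambda)=\frac1r\,\tilde S\Big(\frac{\lambda+\delta}r\Big),\qquad H=\max_{\partial\Omega'}|S_1|=\frac1r\max_{\partial\Omega_n}|\tilde S|.$$

By the maximum principle, $|S_1|\le H$ outside $\Omega'$. The zero of $F$ at $\lambda_*$ cancels the pole of $S_1$. Hence

$$FS_1=\sum_{k=0}^{m-1}\gamma_kp_k(z)+\sum_\nu\frac{\beta_\nu S_1(\nu)}{\lambda-\nu}+S_2(\lambda),$$

where $S_2$ is a principal part at 1 of order at most $d$.

The integral over $\Gamma_1$ from Step 3 gives $\max_{\partial\Omega_D}|S_2|\le H$. So (b) for $L$ provides a row $c_2$ for $S_2$, with $\|c_2\|\le e^{\sqrt D}H$.

By Cauchy's estimate on $|z|=2$, the moduli of the monomial coefficients of $\sum\gamma_kp_k$ add up to at most $2^{m+2}H$. Each $p_k$ differs from $z^{m-1-k}$ by a polynomial whose coefficients have total modulus at most $\sum|\alpha_j|\le1/2$. Therefore $\sum|\gamma_k|\le2^{m+3}H$.

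Consider the real row

$$c'=a\sum_k\gamma_kf_k^*+\varepsilon^{-50}\Big(c_2+\sum_\nu\beta_\nu S_1(\nu)e_\nu^*\Big).$$

It annihilates the eigenvectors of $L'$ for all eigenvalues other than 1, and it satisfies $c'X=aFS_1$. By (18),

$$c'(\zeta I-L')^{-1}f'=r\,c'(\lambda I-T)^{-1}f_0=rS_1(\lambda)=\tilde S(\zeta).$$

Finally, since $\sqrt n\ge\varepsilon^{-9}$,

$$\|c'\|\le\varepsilon^{-O(1)}\big(2^m+e^{\sqrt D}\big)\max_{\partial\Omega_n}|\tilde S|\le e^{\sqrt n}\max_{\partial\Omega_n}|\tilde S|.$$

This proves (b) for $L'$. □

*Proof of Lemma 2:* The first matrix in (6) is $D$-admissible for every $D>1$. To see this, take $f=(1,0)^T$ and, for $S=s_1/(\lambda-1)$, take $c=s_1(1,-1)$. The bound in (b) holds because $|S|\ge|s_1|$ at the point $4^{-1/3}\in\partial\Omega_D$.

Fix a sufficiently large integer $D_0$, and suppose that $n_0=\lfloor(N-1)/2\rfloor\ge D_0$. Define $n_{k+1}=\lfloor n_k^{2/3}\rfloor$, and let $n_t$ be the last term that is at least $D_0$. Then $n_t<D_0^{3/2}$, and

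$$n_{k+1}^{3/2}\le n_k\le2n_{k+1}^{3/2}\qquad(k<t).$$

Regard the $2\times2$ matrix as $n_t$-admissible and apply Lemma 3 successively with $n=n_{t-1},\dots,n_0$. The result is an $n_0$-admissible Laplacian $L$. It has order at most $2n_0+1\le N$, spectral radius 1, and

$$L_{11}\ge\Big(\frac{n_0}{n_t}\Big)^{1/3}\prod_{k=1}^t\big(1-Cn_k^{-1/24}\big).$$

Since $n_{t-j}\ge D_0^{(3/2)^j}$, the product is at least $1/2$ when $D_0$ is large. Hence $L_{11}\ge n_0^{1/3}/(2\sqrt{D_0})$. Pad $L$ with zeros to order $N$. For the finitely many remaining $N$, pad the $2\times2$ matrix and decrease $c_0$ if necessary. □

## 6 Discussion

With two mutually inhibiting neurons, a loop gain above 1 makes a fixed point unstable. In a larger network the other neurons can stabilize such a neuron by inhibition alone. Theorem 1 gives the cost: to stabilize a large loop gain $q$, a number of neurons proportional to $q^3$ is both necessary and sufficient. Lemma 1 expresses the necessity without reference to $N$. At an attractive fixed point with a neuron of gain $q>0$, the loop gains must add up to more than $q^3/2$.

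The result also gives the order of magnitude in the problem studied in [6]. Let $B$ be a nonnegative $N\times N$ matrix with $\rho(B)=1$ and a zero diagonal entry. Applying (F3) and (1) to $(1+t)I-B$ and letting $t\downarrow0$ shows that the spectrum of $B$ has diameter at least $(2N)^{-1/3}$. Conversely, for the Laplacian of Lemma 2, the spectrum of $B=I-L/\max_iL_{ii}$ has diameter $O(N^{-1/3})$.

The constant $c_0$ produced by our construction is very small, and we have not tried to optimize it. We do not know whether $\kappa_N/N^{1/3}$ converges. The extremal weights are also finely tuned, and it remains to be seen whether training on finite state machines ever produces attractive points with large loop gains.

## References

[1] R.D. Beer. On the dynamics of small continuous-time recurrent neural networks. *Adaptive Behavior*, 3(4):469–509, 1995.

[2] A. Berman and R.J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences.* SIAM, 1994.

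[3] E.K. Blum and X. Wang. Stability of fixed points and periodic orbits and bifurcations in analog neural networks. *Neural Networks*, 5:577–587, 1992.

[4] A. Brauer. Limits for the characteristic roots of a matrix. IV: Applications to stochastic matrices. *Duke Mathematical Journal*, 19:75–91, 1952.

[5] N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 10:167–184, 1946.

[6] R. Drnovšek. The spread of the spectrum of a nonnegative matrix with a zero diagonal element. arXiv:1307.0964, 2013.

[7] M.W. Hirsch. Saturation at high gain in discrete time recurrent networks. *Neural Networks*, 7(3):449–453, 1994.

[8] *The Markov group conjecture and the Huijsmans–de Pagter problem.* Preprint, arXiv:2612.21502, 2026.

[9] P. Tiňo, B.G. Horne, and C.L. Giles. Attractive periodic sets in discrete-time recurrent networks (with emphasis on fixed-point stability and bifurcations in two-neuron networks). *Neural Computation*, 13(6):1379–1414, 2001.

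[10] P. Tiňo, B.G. Horne, C.L. Giles, and P.C. Collingwood. Finite state machines and recurrent neural networks – automata and dynamical systems approaches. Technical Report UMIACS-TR-95-1 and CS-TR-3396, University of Maryland, 1995.

[11] L.N. Trefethen and M. Embree. *Spectra and Pseudospectra.* Princeton University Press, 2005.

[12] L.N. Trefethen and J.A.C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review*, 56(3):385–458, 2014.

[13] H. Wolkowicz and G.P.H. Styan. Bounds for eigenvalues using traces. *Linear Algebra and its Applications*, 29:471–506, 1980.

[14] W.M. Wonham. On pole assignment in multi-input controllable linear systems. *IEEE Transactions on Automatic Control*, 12(6):660–665, 1967.

[15] X.-D. Zhang. On spectral properties of positive operators. *Indagationes Mathematicae*, 4(1):111–127, 1993.
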